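# Separable but not composable: isolated class modules can need superpolynomially many samples to beat chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen backbone allows classes to be learned as separate modules: each episode of classes trains its own logits, and the largest logit gives the prediction. We prove that, in the worst case over feature distributions, this design fails even when the features lie in the unit ball and every class is linearly separable from the rest with margin $\gamma\le 1/100$. With $M$ equal-sized episodes, $C$ classes and $n$ samples per class, every such learner has accuracy at most

$$\frac1M+O\Big(\big(\gamma\,\log^4(Cn/\gamma)\,\log^2(1/\gamma)\big)^{1/3}\Big)$$

on some separable task in dimension $O(\gamma^{-2}\log(Cn/\gamma))$. The modules may have any architecture, unlimited memory and computation, and a shared random seed. They only lack access to the data of other episodes.

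For fixed $C$ and $\gamma\to0$, beating $1/M$ by a constant therefore takes at least $\exp(\gamma^{-1/4+o(1)})$ samples, while joint training needs $O(\gamma^{-2})$. The bound also holds for label-symmetric, order-independent rules that see all the data, if inserting a class never moves a prediction from one old class to another. We show that $\exp(O(\gamma^{-2}))$ samples suffice at fixed $C$ and accuracy, and leave the exact exponent open.

## 1 Introduction

Large pre-trained models often contain the features that a downstream task needs. Dukler et al. [1] show that small cross-attention adapters can extract these features from a frozen network. Their Open-InCA adapter gives each class its own query and head. Episodes of classes are trained apart and their logits are concatenated, so classes can be inserted or deleted without changing any other logit.

This raises a question about the design as a whole. *If the representation already separates the classes, can modules trained in isolation be composed into an accurate classifier?* For a particular adapter, a failure could be blamed on low capacity, a poor loss or uncalibrated logits. We allow arbitrary modules, so any remaining obstacle comes from isolation itself.

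The obstacle turns out to be severe. It appears with two classes and noiseless labels, and it rules out even 51% accuracy from polynomially many samples in $1/\gamma$.

Our contributions are as follows.

- We prove that every isolated learner is, on some $\gamma$-separable task, asymptotically no better than guessing the episode. This holds for a fixed number of classes and up to $\exp(\gamma^{-a})$ samples, for any $a<1/4$ (Theorem 4.1).
- We extend the bound to label-symmetric, order-independent rules with full data access that insert classes without regression (Corollary 4.2).
- We give complementary algorithms (Proposition 4.3). For a fixed number of classes and any fixed accuracy in $(1/M,1)$, the worst-case sample complexity of isolated learning is $\exp(\gamma^{-\Theta(1)})$.

Sec. 2 reviews related work and Sec. 3 defines the model and the hard task. Sec. 4 states the results, Sec. 5 explains the mechanism, and Sec. 6 discusses limitations. All proofs are in the Appendix.

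## 2 Related works

**Learning each class separately.** The closest earlier work is that of Goldberg [2, 3], who introduced PAC learning with one learner per class. He gave algorithms for several concept classes, including parities and linear separators in the plane. Our model extends his to episodes and shared randomness. Long, Servedio and Simon [4] constructed a problem that discriminative learners can solve and generative learners cannot. Our separation concerns the standard problem of large-margin linear classification, and it excludes any constant advantage over chance. The comparisons in [5, 6] concern specific algorithms, namely naive Bayes and logistic regression.

**Class-incremental learning.** Per-class generative models have been proposed as a remedy for forgetting [7] and for confusion between episodes [8]. Kim et al. [9] prove learnability under the assumption that out-of-distribution detection is learnable for each episode. Our result shows that linear separability alone gives no polynomial sample guarantee for such methods when their modules are isolated. Avoiding prediction flips under model updates is the aim of positive-congruent training [10].

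**Coordination between learners.** Exponential lower bounds for large-margin classification are known for non-interactive protocols that limit the information released about each example [11]. Our modules keep their samples in full. Their difficulty is closer to replicability [12]: separate learners must agree on a reference point.

**Techniques.** Our proof treats squared Hermite coefficients as a probability distribution, following the spectral approach to noise sensitivity [13, 14]. It also uses the dyadic decomposition from the Rademacher–Menshov inequality and a cutset estimate for flows in the style of Nash-Williams. The upper bound uses a $\chi^2$ calculation for smoothed empirical measures, as in [15].

## 3 Method

A *task* consists of distributions $P_1,\dots,P_C$ on the unit ball of $\mathbb R^d$, which describe the frozen features of each class. The classes are split into $M\ge2$ episodes of $k\ge1$ classes each, so $C=Mk$. Every class has $n$ independent training samples. *Accuracy* is the probability of correctly labeling a fresh point from a uniformly chosen class, averaged over the training samples and the learner's randomness.

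**Definition 1 (Separable task).** A task is *$\gamma$-separable* if for every class $c$ there are $w_c$ and $b_c$ with $\|w_c\|\le1$ and $|b_c|\le1$ such that, almost surely,

$$\langle w_c,x\rangle\ge b_c+\gamma\ \text{ under }P_c,\qquad \langle w_c,x\rangle\le b_c-\gamma\ \text{ under every other class.}$$

**Definition 2 (Isolated learner).** An *isolated learner* assigns to class $c$ a real logit $A_c(\mathbf S_e,x,\omega)$. Here $\mathbf S_e$ is the training data of the episode $e$ containing $c$, $x$ is the test point, and $\omega$ is a shared seed independent of the task and the data. The $A_c$ are arbitrary measurable functions. The largest logit gives the prediction. Ties are broken by an order on episodes and then on classes, which may be drawn from $\omega$.

**Examples.** The definition covers nearest class mean, nearest neighbor, per-class density models and one-class classifiers. It covers query-only training of Open-InCA when each episode uses only its own data and the shared attention weights are fixed beforehand. Padding each feature vector with independent Gaussian tokens, as in the token-separable model of [1], changes nothing, since a learner can generate that padding from $\omega$.

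**The hard task.** Fix a binary tree of depth $L$, a rate $p\in[0,1]$, and $h=24\gamma$. For a leaf $z$, write $u\preceq z$ for the $L$ non-root nodes on its path, including $z$. Draw the following independently.

- *Common variables:* $\mu\sim N(0,2I_d)$, and $g_u\sim N(0,I_d)$ for each non-root node $u$.
- *Private variables of episode $e$:* vectors $v_e,\,g'_{e,u}\sim N(0,I_d)$, and a set $R_e$ containing each non-root node independently with probability $p$.

Let $g_{e,u}=g'_{e,u}$ for $u\in R_e$, and $g_{e,u}=g_u$ otherwise. Episode $e$ receives a class whose points are

$$X=\mu+hv_e+\frac1{\sqrt L}\sum_{u\preceq z}g_{e,u}+\xi,\qquad z\text{ a uniform leaf},\quad \xi\sim N(0,3I_d).\tag{1}$$

We take $k$ independent copies of this construction, so each episode gets one class from each copy. The feature vector is $X/(3\sqrt d)$. In Appendix B we remove the Gaussian tails to make the task exactly separable.

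## 4 Results

**Theorem 4.1 (Isolated learners).** There is an absolute constant $K$ with the following property. Let $0<\gamma\le1/100$, $n\ge1$, $M\ge2$ and $k\ge1$, and put $C=Mk$ and $\ell=\log(Cn/\gamma)$. There is a dimension $d\le K\ell/\gamma^2$ in which every isolated learner has accuracy at most

$$\frac1M+K\big(\gamma\,\ell^4\log^2(1/\gamma)\big)^{1/3}$$

on some $\gamma$-separable task whose classes have densities.

For two single-class episodes and $n=\mathrm{poly}(1/\gamma)$, the bound is $\frac12+O(\gamma^{1/3}\log^2(1/\gamma))$. For fixed $C$ and $\gamma\to0$, any fixed advantage over $1/M$ requires

$$\log n=\Omega\Big(\gamma^{-1/4}\big/\sqrt{\log(1/\gamma)}\Big).$$

**Insertion without regression.** Isolation is usually adopted to keep old predictions stable. One might hope to obtain that stability in another way, with full access to the data.

A *selection rule* is a measurable map that takes a finite set $\mathcal D$ of $n$-point training sets, a test point and a seed, and returns one member of $\mathcal D$. It sees all the data, but not the class names or their order of arrival. It is *regression-free* if, for every test point and seed, a training set returned from $\mathcal D$ is also returned from every subset of $\mathcal D$ that contains it. Thus inserting a class can change a prediction only to that new class.

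**Corollary 4.2 (Regression-free rules).** The bound of Theorem 4.1, with $M=C$, holds for every regression-free selection rule.

**Proposition 4.3 (Upper bounds).** The following hold on all $\gamma$-separable tasks, in every dimension.

1. Jointly trained one-versus-rest perceptrons have error at most $14/(\gamma^2n)$.
2. For $0<\varepsilon<1$, an isolated learner has error at most $\varepsilon$ once $n\ge(2C/\varepsilon)^{10/\gamma^2}$.
3. For two classes and $n\ge2$, an isolated learner has accuracy at least $\frac12+\gamma^2/4$.

For two classes, the best worst-case advantage over a coin flip is therefore $\gamma^{\Theta(1)}$ throughout the range $2\le n\le\exp(\gamma^{-a})$, for every fixed $a<1/4$.

## 5 Analysis

This section gives the intuition. The proofs do not depend on it.

**The label amounts to a small translation.** In (1), class $e$ is identified by the direction $v_e$. A test point from class $y$ is slightly correlated with $v_y$. Translating the training set of class $y$ by a suitable vector of length about $h^2\sqrt d\asymp\gamma\sqrt\ell$ removes this correlation. The test point then carries almost no information about its label. An accurate module must therefore respond reliably to a very small translation of its data.

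**Precise reference points are unstable.** Such a response requires a precise location for the class that does not depend on the module's private randomness. A single leaf cannot provide one, because any given leaf is rarely sampled. An average over many leaves involves many tree nodes, and some of them have been privately resampled.

**Arbitrary modules face the same constraint.** The gradient of a function of the leaves is a flow on the tree, and a flow cannot keep all its energy on a few internal nodes. Hermite components of high degree therefore spread over many nodes or reach a leaf. In both cases, averaging over the private randomness suppresses them. The remaining components have low degree and barely respond to the translation.

A joint learner avoids this problem because it can compare the training sets directly. An isolated learner compares one real number from each episode.

## 6 Discussion

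Linear separability of frozen features does not ensure that isolated modules can be composed from polynomially many samples. A general guarantee needs stronger assumptions on the features, or some information that crosses episodes, such as replay or a jointly trained router.

The result is worst-case and asymptotic. It is informative only for very small margins and does not predict the accuracy of Open-InCA on a given benchmark. It does not cover methods whose later modules depend on earlier episodes, unless Corollary 4.2 applies. We have not determined the exponent of $1/\gamma$ in $\log n$ at constant accuracy, which our bounds place between $1/4$ and $2$.

# Appendix

## A Continual Learning without Regression

**Proof of Corollary 4.2.** Being regression-free is the contraction property of choice theory, and the first step is the standard argument from that field [16].

Fix $x$ and $\omega$, and write $S\succ S'$ if the rule returns $S$ from the pair $\{S,S'\}$. The member returned from any set beats all its other members. In particular there are no cycles of length three. So $\succ$ is a strict total order, and the rule returns the maximum.

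Let $\nu$ be the law of $n$ independent uniform points in the unit ball. Define

$$A(S,x,\omega)=\nu\{S':S\succ S'\}.$$

Each of $j+1$ independent draws from $\nu$ is equally likely to be the maximum, so $\int A^j\,d\nu=1/(j+1)$ for all $j$. Hence $A$ is uniform on $[0,1]$ under $\nu$.

On a task with densities, the training sets are independent given $(x,\omega)$ and absolutely continuous with respect to $\nu$. Their scores are therefore almost surely distinct. Since $A$ is monotone in $\succ$, the isolated learner with score $A$ almost surely agrees with the rule. Theorem 4.1 applies to this learner. ∎

## B Theoretical Analysis

We first prove the positive results. We then establish a shift lemma for scalar Gaussian trees and use it to prove Theorem 4.1. All constants in $O(\cdot)$ are absolute.

### B.1 Positive results: proof of Proposition 4.3

**Joint training.** Run $C$ one-versus-rest perceptrons on the inputs $(x,1)$. By the perceptron mistake bound, each makes at most $4/\gamma^2$ mistakes. For $J=\lfloor Cn/2\rfloor$ rounds, draw a uniform class and feed its next unused sample, if one remains, to all the perceptrons. Output the predictor held at the start of a uniformly random round.

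In any round, the drawn class is exhausted with probability at most $\mathbb P(\mathrm{Bin}(J,1/C)\ge n)\le2/n$, by Chebyshev's inequality. Otherwise the sample is fresh, and misclassifying it forces a mistake by some perceptron. The error is thus at most $4C/(\gamma^2J)+2/n\le14/(\gamma^2n)$.

**Isolated training with many samples.** Let $\varphi$ be the density of $N(0,\sigma^2I)$, where $\sigma^{-2}=2\gamma^{-2}\log(2C/\varepsilon)$. Put $p_c=P_c*\varphi$, and let $\hat p_c$ be the empirical distribution of class $c$ convolved with $\varphi$. With a shared seed $\omega\sim\varphi$, use the logit $\hat p_c(x+\omega)$.

For independent $x',x''\sim P_c$, Jensen's inequality gives

$$\mathbb E\,\chi^2(\hat p_c\|p_c)\le\frac1n\,\mathbb E\int\frac{\varphi(u-x')^2}{\varphi(u-x'')}\,du=\frac1n\,\mathbb E\,e^{\|x'-x''\|^2/\sigma^2}\le\frac{e^{4/\sigma^2}}n.$$

So the expected total variation distance between $\hat p_c$ and $p_c$ is at most $e^{2/\sigma^2}/(2\sqrt n)\le\varepsilon/2$.

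If $u\sim\hat p_c$ and $c'\ne c$, then $\hat p_{c'}(u)\ge\hat p_c(u)$ has probability at most $\int\min(\hat p_c,\hat p_{c'})$. Splitting this integral along the separating hyperplane bounds it by $e^{-\gamma^2/(2\sigma^2)}=\varepsilon/(2C)$. For $x\sim P_c$ we have $x+\omega\sim p_c$, so a union bound gives error at most $\varepsilon$.

**Isolated training with two samples.** Class $c$, with samples $x_1,x_2$, computes

$$q_c=\tfrac12-\tfrac18\langle x-x_1,x-x_2\rangle\in[0,1].$$

Its logit is a Bernoulli$(q_c)$ variable plus a uniform variable on $[0,1)$, with all these variables drawn independently. Class 1 wins with probability $\frac12+\frac12(q_1-q_2)$.

Let $m_1,m_2$ be the class means. For $x\sim P_1$ we have $\mathbb E(q_1-q_2)=\|m_1-m_2\|^2/8\ge\gamma^2/2$. The case $x\sim P_2$ is symmetric. ∎

### B.2 A shift lemma for Gaussian trees

Let $\mathcal T$ be the tree obtained from the binary tree of depth $L$ by contracting one root-to-leaf path into the root $o$. The root has $L$ children and every other internal node has two. The tree has depth at most $L$ and fewer than $2^{L+1}$ nodes.

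For $g\in\mathbb R^{\mathcal T}$ and a leaf $z$, define the *leaf value*

$$Y_z(g)=g_o+\frac1{\sqrt L}\sum_{u\preceq z}g_u,$$

where the sum is over the non-root nodes of $\mathcal T$ on the path to $z$. Let $V\subset\mathbb R^{\mathcal T}$ be the span of the gradients of these linear functions.

Fix an integer $s$ with $L\le s\le2^L$, and put $r=56s^2L$. Call a set of nodes *thin* if it contains no leaf and fewer than $s$ non-root nodes.

**Observation B.1 (Flows leave thin sets).** If $U$ is thin, $o\in U$ and $\phi\in V$, then

$$\sum_{u\notin U}\phi_u^2\ \ge\ \frac{\|\phi\|^2}{7sL}.$$

*Proof.* Put $\theta_o=\phi_o$, and $\theta_u=\sqrt L\,\phi_u$ for $u\ne o$. At each internal node, $\theta$ equals the sum of its values at the children. This holds for every $\nabla Y_z$, and hence throughout $V$.

For $u\in U$, let $\mathrm{Ex}(u)$ consist of the first nodes outside $U$ on the downward paths from $u$. Every such path exits $U$ because $U$ has no leaf. Thus $\theta_u=\sum_{u'\in\mathrm{Ex}(u)}\theta_{u'}$. All exit nodes are children of nodes in $U$, so $|\mathrm{Ex}(u)|\le L+2s\le3s$.

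Write $B=\sum_{u\notin U}\phi_u^2$. By Cauchy–Schwarz,

$$\phi_o^2\le3sLB,\qquad \phi_u^2\le3s\sum_{u'\in\mathrm{Ex}(u)}\phi_{u'}^2\quad\text{for }u\in U\setminus\{o\}.$$

Each node has at most $L$ ancestors, so the second family of bounds sums to at most $3sLB$. Hence $\|\phi\|^2\le(6sL+1)B$. ∎

Let $H_\alpha$, for $\alpha\in\mathbb N^{\mathcal T}$, be the orthonormal Hermite basis for the standard Gaussian measure on $\mathbb R^{\mathcal T}$. Write $\hat f(\alpha)$ for the coefficients of $f$, $|\alpha|$ for the total degree, and $\operatorname{supp}\alpha$ for the set of nodes with $\alpha_u>0$.

**Lemma B.2 (High degree forces spread).** If $f$ is a bounded measurable function of the leaf values, then

$$\sum_{|\alpha|>r,\ \operatorname{supp}\alpha\text{ thin}}\hat f(\alpha)^2\ \le\ e^{-s}\,\|f\|_{L^2}^2.$$

*Proof.* For a standard Gaussian $G$, the analytic function

$$b\mapsto\mathbb Ef(G+b)=\sum_\alpha\hat f(\alpha)\,\frac{b^\alpha}{\sqrt{\alpha!}}$$

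is invariant under translations in $V^\perp$. Fix a degree $j>r$ and let $\psi$ be its $j$-th derivative tensor at zero. If all arguments of $\psi$ but one are fixed, the resulting vector lies in $V$.

For a tuple of nodes with multiplicities $\alpha$, we have $\psi(u_1,\dots,u_j)=\sqrt{\alpha!}\,\hat f(\alpha)$. There are $j!/\alpha!$ such tuples. Assume $\psi\ne0$, and draw a tuple with probability proportional to $\psi^2$. Its multiplicity vector then has law proportional to $\hat f(\alpha)^2$ on $\{|\alpha|=j\}$.

Let $U_i=\{o,u_1,\dots,u_i\}$. Call step $i$ a success if $U_{i-1}$ is not thin or $u_i\notin U_{i-1}$. Given all the other entries, $u_i$ has law proportional to $\phi_u^2$ for some $\phi\in V$. By Observation B.1, each step therefore succeeds with probability at least $\lambda=1/(7sL)$, conditionally on the preceding entries.

If $U_j$ is thin, there were fewer than $s$ successes. Since $j\lambda\ge8s$, the Chernoff bound shows that this has probability at most

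$$\mathbb P(\mathrm{Bin}(j,\lambda)<s)\le e^{-j\lambda/8}\le e^{-s}.$$

Multiply by $\sum_{|\alpha|=j}\hat f(\alpha)^2$ and sum over $j>r$. ∎

We now add private randomness. Let $G,G'$ be independent standard Gaussians on $\mathbb R^{\mathcal T}$. Let $\zeta$ be a random element, independent of both, that determines two sets:

- a set $R$ containing each non-root node independently with probability $p$;
- a set $Z$ of leaves containing each given leaf with probability at most $\beta$.

Let $\tilde G$ equal $G'$ on $R$ and $G$ elsewhere. For an arbitrary measurable real function $F$, put

$$F_t=F\big(\zeta,\ (Y_z(\tilde G)+t)_{z\in Z}\big).$$

**Lemma B.3 (Shift lemma).** Let $\eta=(\beta+e^{-ps}+e^{-s})^{1/2}$. For every real $t$,

$$\mathbb E\,\sup_{\tau\in\mathbb R}\Big|\mathbb P(F_t\le\tau\mid G)-\mathbb P(F_0\le\tau\mid G)\Big|=O\big(s^2L^{3/2}|t|+sL\eta\big).$$

*Proof.* We may assume $|t|\le1$. The root is never resampled, so replacing $F_0$ by $F_t$ is the same as replacing $G$ by $G+t\mathbf e_o$, where $\mathbf e_o$ is the root coordinate vector. The likelihood ratio of this shift has $L^2$ norm $e^{t^2/2}\le2$. Thus, for any vector-valued function $\Psi$,

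$$\mathbb E\|\Psi(G+t\mathbf e_o)\|\le2\|\Psi\|_{L^2}.\tag{2}$$

**Reduction to a uniform score.** Let $Q$ be the distribution function of $F_0$. Add to $\zeta$ an independent variable $\upsilon$, uniform on $[0,1]$, and set

$$F'=Q(F-)+\upsilon\,\big(Q(F)-Q(F-)\big).$$

Then $F'_0$ is uniform on $[0,1]$. For each $\tau$, the events $\{F_0\le\tau\}$ and $\{F'_0\le Q(\tau)\}$ agree almost surely. The same is true at $t$, since the shift preserves null sets. The supremum in the lemma can be restricted to rational $\tau$, so it suffices to treat $F'$. We therefore assume that $F$ takes values in $[0,1]$ and that $F_0$ is uniform.

**One dyadic scale.** Partition $[0,1]$ into $2^j$ dyadic intervals $I$ of equal length, and define

$$\Phi_j(G)=\big(\mathbb P(F_0\in I\mid G)\big)_I.$$

This is a probability vector, so $\|\Phi_j\|_{L^2}\le1$.

Let $f_{\zeta,I}(g)$ be the indicator that $F(\zeta,(Y_z(g))_{z\in Z})\in I$. For each $\zeta$ we have $\sum_{I,\alpha}\hat f_{\zeta,I}(\alpha)^2=1$. Integrating out $G'$ removes exactly the Hermite terms whose support meets $R$. Hence

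$$\hat\Phi_{j,I}(\alpha)=\mathbb E_\zeta\big[\mathbf 1\{R\cap\operatorname{supp}\alpha=\emptyset\}\,\hat f_{\zeta,I}(\alpha)\big].\tag{3}$$

Let $\mathcal A$ be the set of indices with thin support and degree at most $r$. The other indices fall into three groups. We bound the sum of $\hat\Phi_{j,I}(\alpha)^2$ over all $I$ and all $\alpha$ in each group.

- *The support contains a leaf.* The integrand in (3) vanishes unless that leaf belongs to $Z$. By Cauchy–Schwarz, the sum is at most $\beta$.
- *The support has at least $s$ non-root nodes.* The indicator in (3) equals one with probability at most $e^{-ps}$. By Cauchy–Schwarz, the sum is at most $e^{-ps}$.
- *The support is thin and the degree exceeds $r$.* By Jensen's inequality and Lemma B.2, the sum is at most $e^{-s}$.

Let $\Phi_j^{\mathcal A}$ be the part of the expansion of $\Phi_j$ indexed by $\mathcal A$. We have shown that $\|\Phi_j-\Phi_j^{\mathcal A}\|_{L^2}\le\eta$.

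The polynomial $\Phi_j^{\mathcal A}$ has degree at most $r$, so $\|\partial_o\Phi_j^{\mathcal A}\|_{L^2}\le\sqrt r$. Integrate this derivative along the shift, and apply (2) to the derivative and to the remainder. This gives

$$\mathbb E\|\Phi_j(G+t\mathbf e_o)-\Phi_j(G)\|\le2|t|\sqrt r+3\eta.\tag{4}$$

**The finest scale.** An index in $\mathcal A$ is specified by at most $s$ pairs consisting of a node and a degree. So $|\mathcal A|\le(2^{L+1}(r+1))^s$. Choose

$$m=\big\lceil2\log_2(e^s|\mathcal A|)\big\rceil.$$

Since $s\le2^L$, we have $m=O(sL)$.

At level $m$, the coefficient $\hat\Phi_{m,I}(\alpha)=\mathbb E[\mathbf 1\{F_0\in I\}H_\alpha(G)]$ has absolute value at most $2^{-m/2}$. Also $\sum_I|\hat\Phi_{m,I}(\alpha)|\le\mathbb E|H_\alpha(G)|\le1$. It follows that

$$\|\Phi_m^{\mathcal A}\|_{L^2}^2\le|\mathcal A|\,2^{-m/2}\le e^{-s}\le\eta^2,\qquad\text{and so}\qquad\|\Phi_m\|_{L^2}\le2\eta.\tag{5}$$

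**Combining the scales.** Every interval $[0,\tau]$ is a disjoint union of at most one dyadic interval from each level $1,\dots,m$ and a subset of one further interval of level $m$. The supremum in the lemma is therefore at most

$$\sum_{j=1}^m\|\Phi_j(G+t\mathbf e_o)-\Phi_j(G)\|+\|\Phi_m(G+t\mathbf e_o)\|+\|\Phi_m(G)\|.$$

By (2), (4) and (5), its expectation is at most $2m\sqrt r\,|t|+(3m+6)\eta$. Substituting the values of $m$ and $r$ completes the proof. ∎

By taking left limits, the same supremum also controls events defined by strict inequalities.

### B.3 Negative result: proof of Theorem 4.1

We bound the average accuracy over the random task (1). Some realization then satisfies the same bound. Extend the learner to inputs outside the unit ball by setting its logits to zero there.

**Making the task separable.** Call a point $X$ of class $c$ *good* if

$$\|X\|^2\le9d\qquad\text{and}\qquad\Big|\frac{\langle v_{c'},X\rangle}{d}-h\,\mathbf 1\{c=c'\}\Big|\le\frac h4\quad\text{for every class }c'.$$

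Here $v_{c'}$ is the private direction of class $c'$, in whichever copy it belongs to.

Given the leaves and the sets $R_e$, the coordinates of $X$ are independent centered Gaussians of variance $6+h^2\le7$. Each inner product is a sum of $d$ independent products of jointly Gaussian variables with bounded variances. Each product has mean $h\mathbf 1\{c=c'\}$. Bernstein's inequality for sub-exponential variables shows that each condition fails with probability at most $2e^{-c_0h^2d}$, for an absolute $c_0>0$. The same bound holds for the condition $\|v_c\|^2\le4d$.

Take $d=\lceil K_1\ell/\gamma^2\rceil$ with $K_1$ a large absolute constant. With probability at least $1-\gamma$, every $\|v_c\|^2\le4d$ and all $Cn+1$ sampled points are good.

Suppose that every $\|v_c\|^2\le4d$ and that every class gives positive probability to its good points. Condition each class on its good points, and put $w_c=v_c/(2\sqrt d)$. The features $x=X/(3\sqrt d)$ lie in the unit ball. They satisfy $\langle w_c,x\rangle\ge h/8$ in class $c$, and $\langle w_c,x\rangle\le h/24$ in the other classes. With $b_c=h/12$, this is a separable task with margin $h/24=\gamma$, and its classes have densities. For all remaining realizations, substitute one fixed task of this form.

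Redrawing the points that are not good couples this experiment to the original one, with failure probability at most $\gamma$. So it suffices to analyze (1) without conditioning and add $\gamma$ to the bound. We absorb the rescaling into the learner.

**Reduction to one copy.** Condition on the seed, on which copy supplies the test point, and on the training data from all other copies. Let $S_e$ be the remaining training set of episode $e$. The largest logit of that episode is now a function of $S_e$ and the test point alone. The episode $y$ of the test point is uniform, and a correct prediction requires episode $y$ to win.

**An experiment with no label information.** Let $z^*$ be the test leaf and $\pi$ the set of non-root nodes on its path. Split the test noise into independent parts $\xi_1\sim N(0,2I)$ and $\xi_2\sim N(0,I)$. The test point is

$$X=\mu+\xi_1+q+\frac1{\sqrt L}\sum_{u\in\pi}g_{y,u},\qquad\text{where }q=hv_y+\xi_2.$$

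Define

$$v^*=\frac{v_y-h\xi_2}{\sqrt{1+h^2}},\qquad\Delta=h(v_y-v^*).$$

The vector $v^*$ is standard Gaussian and independent of $q$. Each coordinate of $v_y-v^*$ has variance $2-2/\sqrt{1+h^2}\le h^2$. Therefore

$$\mathbb E\|\Delta\|\le h^2\sqrt d.\tag{6}$$

In the *null experiment*, subtract $\Delta$ from every point of $S_y$, leave the other training sets unchanged, and use the test point

$$X^\circ=\mu+\xi_1+q+\frac1{\sqrt L}\sum_{u\in\pi}g_u.$$

The subtraction replaces $v_y$ by $v^*$. The resulting $M$ class directions are independent standard Gaussians, independent of $q$ and of all the other variables used. The joint law of the null training sets and $X^\circ$ therefore does not depend on $y$. Hence episode $y$ wins the null experiment with probability exactly $1/M$.

Let $\mathcal E$ be the event that $R_y\cap\pi=\emptyset$ and no point of $S_y$ uses the leaf $z^*$. It is independent of all the Gaussian variables, and

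$$\mathbb P(\mathcal E^c)\le pL+n2^{-L}.\tag{7}$$

On $\mathcal E$ we have $X=X^\circ$, so the two experiments differ only by the translation of $S_y$.

**Reduction to a scalar tree.** Condition on $\mathcal E$ and on

$$y,\qquad z^*,\qquad(g_u)_{u\in\pi},\qquad\mu+\xi_1,\qquad\xi_2,\qquad v_1,\dots,v_M.$$

This fixes the test point and $\Delta$. The vector $g_o=(\mu-\xi_1)/2$ is still standard Gaussian, because it is independent of $\mu+\xi_1$. Moreover, $\mu$ equals $g_o$ plus a fixed vector.

Write $\Delta=ta$, where $t=\|\Delta\|$ and $a$ is a unit vector. Let $\mathcal T$ be the tree obtained by contracting $\pi$ into the root. Condition further on the components orthogonal to $a$ of all $g_u$ with $u\in\mathcal T$, including $g_o$. The common randomness that remains is

$$G=(\langle a,g_u\rangle)_{u\in\mathcal T},$$

which is a standard Gaussian vector.

Put $G'_u=\langle a,g'_{y,u}\rangle$ for the non-root nodes of $\mathcal T$. The root coordinate of $G'$ is never used. Let $\zeta$ consist of:

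- the set $R_y$;
- the leaves $z_1,\dots,z_n$ and the noise vectors of the points in $S_y$;
- the components of the vectors $g'_{y,u}$ orthogonal to $a$.

Then $G$, $G'$ and $\zeta$ satisfy the hypotheses of Lemma B.3, with $R=R_y$, $Z=\{z_1,\dots,z_n\}$ and $\beta=n/(2^L-1)$.

In the null experiment, the $i$-th training point of episode $y$ is a function of $\zeta$ plus $Y_{z_i}(\tilde G)\,a$. In the original experiment, $Y_{z_i}(\tilde G)$ is replaced by $Y_{z_i}(\tilde G)+t$. The largest logit of episode $y$ thus has the form $F_0$ in the null experiment and $F_t$ in the original one.

**Comparing the experiments.** Given $G$, the other training sets are independent of $(\zeta,G')$, and they are identical in both experiments. Once they are fixed, episode $y$ wins exactly when its largest logit lies in a fixed open or closed half-line. Lemma B.3 therefore bounds the difference between the two conditional winning probabilities.

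Averaging over the conditioning and using (6) and (7), the average accuracy on the separable tasks is at most

$$\frac1M+\gamma+pL+n2^{-L}+O\big(s^2L^{3/2}h^2\sqrt d+sL\eta\big).\tag{8}$$

**Choice of parameters.** Put $\delta=(\gamma\ell^4\log^2(1/\gamma))^{1/3}$. If $\delta\ge1$, any separable task from the first step proves the claim. Otherwise $\gamma^{1/3}\le\delta<1$ and $\ell\le\gamma^{-1/4}$. Choose

$$L=\lceil30\ell\rceil,\qquad p=\frac\delta L,\qquad s=\Big\lceil\frac{10\log(1/\gamma)}p\Big\rceil.$$

Then $2^L\ge(Cn/\gamma)^{20}$ and $L\le s\le2^L$.

Each of $\beta$, $e^{-ps}$ and $e^{-s}$ is at most $\gamma^{10}$, so $\eta\le2\gamma^5$. Also $s=O(\ell\log(1/\gamma)/\delta)$, which gives $sL=O(\gamma^{-2})$. The terms $\gamma$, $pL$, $n2^{-L}$ and $sL\eta$ in (8) are therefore all $O(\delta)$.

Finally, $h^2\sqrt d=O(\gamma\sqrt\ell)$, so

$$s^2L^{3/2}h^2\sqrt d=O\Big(\frac{\gamma\,\ell^4\log^2(1/\gamma)}{\delta^2}\Big)=O(\delta).$$

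The average accuracy is at most $1/M+O(\delta)$. Hence some $\gamma$-separable task with densities satisfies the stated bound. ∎
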